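# Online Markov Decision Processes with Random Drift: A Mean-Variation Regret Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Total-variation regret bounds for online Markov decision processes (MDPs) charge for every change of the reward function, so they are linear in the horizon when the rewards follow a random walk. This paper shows that a competitor gains only from changes that it can predict. We consider $n$-state MDPs with known transitions and fully observed, exogenous rewards. Suppose one state is reached within $H$ expected steps under every policy. For every reward sequence, the lead of any competitor over the algorithm that optimizes for the last observed reward is at most the winnings of bets of size $O(H\log n)$ on the next reward change. For random rewards, the regret against the best nonanticipative controller that knows their law is $O(HM(1+\log\min\{n,V/M\}))$. Here $V$ is the expected total variation, and the mean variation $M\le V$ counts only conditionally expected changes. Bounded martingale rewards thus cost $O(H\log n)$ over any horizon. We prove a matching lower bound for $n\ge65H^2$ and long horizons. With polynomial factors, a horizon-free bound extends to all unichain MDPs and, for bounded rewards and uniform $H$, to drifting transitions. No such bound holds in a communicating MDP that is not unichain.**

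## I. Introduction

We study an MDP whose reward function changes with time. At step $t$ the decision maker observes the state and acts, and only then learns the reward function $r_t$. Li and Li [1] proposed Follow the Weighted Leader (FWL) for this problem. It forms a weighted average of past rewards and acts as though that average will hold forever. They bounded its dynamic regret by a constant times the total variation
$$\sum_{t=1}^{T+1}\|r_t-r_{t-1}\|_\infty,\qquad r_0=r_{T+1}=0,$$
and showed that linear dependence on this quantity is necessary in the worst case.

Prices, demands and statistical estimates, however, often move by many small and nearly unpredictable steps. Their total variation is large even when there is little to anticipate. For the random walk simulated in [1], it is of order $T$. A controller that knew the law of such a process could still plan for it, for example by moving to states whose options are about to become valuable. How much does FWL lose by ignoring the law?

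The answer is governed by the *mean variation*
$$M_T=\sum_{t=1}^{T+1}\mathbb E\big\|\mathbb E[r_t-r_{t-1}\mid\mathcal F_t]\big\|_\infty ,$$
where $\mathcal F_t$ is what the competitor knows before step $t$. If the competitor knows the whole sequence, this is the total variation, and the benchmark is that of [1]. If the rewards are a bounded martingale given its information, $M_T$ is bounded, although the total variation can be of order $\sqrt T$.

Our results are as follows. In all of them, the environment is exogenous and is fully observed after each step.

1. **Upper bound.** Under the assumptions of [1], we prove an inequality for individual reward sequences. It converts any advantage over FWL into a successful prediction of the next reward change. Consequently, FWL with weight parameter $\theta=0$ has regret $O(HM_T(1+\log\min\{n,V_T/M_T\}))$. Here $H$ is a worst-case hitting time and $V_T$ is the expected total variation. Total variation enters only through a logarithm, which is capped at $\log n$.
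2. **Lower bound.** For $n\ge65H^2$ and long horizons, this rate is minimax optimal up to a universal constant, including the logarithm.
3. **Scope.** Every unichain MDP has regret $O(M_T)$. In every other communicating MDP, bounded martingale rewards force regret $\Omega(\sqrt T)$.
4. **Drifting transitions.** With bounded rewards and a uniform hitting time to a common state, a horizon-free mean-variation bound also holds when the transition probabilities drift.

### A. Related works

The closest work is [1]. We use its algorithm, its telescoping of bias vectors, and the shortest-path representation of the bias that it takes from Bertsekas [2]. Its approach was extended to changing transitions in [3].

Variation budgets are standard in nonstationary optimization and reinforcement learning [4]–[7]. Other bounds compare with a fixed policy [8], use the path length of the comparator [9], or assume look-ahead forecasts [10]. Two recent papers refine variation through the geometry of optimal policies [11], [12]. These measures of change are computed along the realized sequence. To our knowledge, no earlier MDP regret bound depends only on conditional mean changes.

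Stochastic drift has been studied for Brownian bandits [13], for quadratic costs with martingale minimizers [14], and for MDPs whose slow variables are frozen during planning [15]. Our upper bounds need no Markov property or margin condition on the reward process.

Mean variation comes from the theory of quasimartingales [16]. Lemma 1 is a discrete, pathwise form of the classical fact that convex functions preserve semimartingales [17]. Deducing martingale inequalities from pathwise ones is an established method [18], [19], related to information relaxation [20]. Local differences of convex functions are known to be global ones [21]; Appendix A gives an explicit polynomial bound for the bias. The main new device is the clock in Step 3 of Section IV-C, which reduces a factor $n$ to the optimal $\log n$.

### B. Notations

From now on $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it. Its dual is $\|\cdot\|_1$. The all-ones vector is $\mathbf 1$, and $[n]=\{1,\dots,n\}$. For a function $h$ of the state, $Ph(s,a)=\sum_jp_{sj}(a)h(j)$.

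## II. Problem formulation

The MDP $(S,A,P)$ has $n\ge2$ states, $m$ actions and known transition probabilities $p_{sj}(a)$. Fix an initial state $s_1$. At each step $t\in[T]$:

1. the decision maker selects a policy $\pi_t$ and draws $a_t\sim\pi_t(\cdot|s_t)$;
2. it earns $r_t(s_t,a_t)$ and observes all of $r_t$;
3. the next state is drawn according to $P$.

For a policy sequence $\sigma=(\sigma_t)$, let $\mu_t^\sigma$ be the law of $(s_t,a_t)$ and $\nu_t^\sigma$ the law of $s_t$. The total reward is
$$J_T(\sigma)=\sum_{t=1}^T\langle\mu_t^\sigma,r_t\rangle .$$

An *online algorithm* chooses $\pi_t$ as a measurable function of $r_1,\dots,r_{t-1}$. Internal randomization and dependence on past states add nothing: replacing such a rule by the conditional law of $a_t$ given $s_t$ preserves every $\mu_t$.

### A. Performance metric: regret against an informed controller

An *environment* is an integrable random reward sequence together with a filtration $(\mathcal F_t)$ such that $r_{t-1}$ is $\mathcal F_t$-measurable. It is generated independently of the randomness in the actions and transitions, and they do not affect it. The *natural filtration* is the one generated by past rewards. We write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$.

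The regret of an algorithm that plays $\pi=(\pi_t)$ is
$$R_T=\sup_\sigma\mathbb E\,[J_T(\sigma)-J_T(\pi)],$$
where the supremum is over sequences with $\sigma_t$ being $\mathcal F_t$-measurable. The competitor therefore knows the law of the environment and may have side information. If $\mathcal F_1$ reveals all rewards, $R_T$ is the expected dynamic regret of [1] from the state $s_1$.

With $r_0=r_{T+1}=0$, define
$$M_T=\sum_{t=1}^{T+1}\mathbb E\|\mathbb E_t[r_t-r_{t-1}]\|,\qquad V_T=\sum_{t=1}^{T+1}\mathbb E\|r_t-r_{t-1}\|.$$
Always $M_T\le V_T$. We speak of *martingale rewards* if $\mathbb E_tr_t=r_{t-1}$ for $2\le t\le T$. If these take values in $[-1,1]$, then $M_T\le2$.

### B. Assumptions

For a state $z$, let $\zeta_z=\min\{t\ge1:s_{t+1}=z\}$ and $\tau_z(\pi)=\max_s\mathbb E_s^\pi\zeta_z$. Maxima over $\pi$ range over deterministic stationary policies.

**Assumption 1.** *The MDP is unichain. Equivalently, $H_*:=\max_\pi\min_z\tau_z(\pi)<\infty$.*

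**Assumption 2.** *Some state $o$ satisfies $H:=\max_\pi\tau_o(\pi)<\infty$.*

Assumption 2 implies Assumption 1 and is equivalent to the two assumptions of [1] taken together. In the notation of that paper, $H\le n/(1-\rho)$. When only Assumption 1 is imposed, $o$ denotes an arbitrary fixed state.

### C. Preliminaries: gain and bias

Under Assumption 1, each reward function $x$ has a unique gain $g(x)$ and bias $h_x$ satisfying [1], [22]
$$g(x)+h_x(s)=\max_a\,[x(s,a)+Ph_x(s,a)],\qquad h_x(o)=0. \tag{1}$$
A deterministic policy is *greedy for $x$* if it attains the maximum at every state. The gain is the maximum of $\langle\mu,x\rangle$ over stationary state-action distributions $\mu$. Hence $g$ is convex and $1$-Lipschitz, with $g(0)=0$.

If $\tau_z(\pi)<\infty$, summing (1) along a trajectory gives
$$\mathbb E_s^\pi\sum_{t=1}^{\zeta_z}[x(s_t,a_t)-g(x)]\le h_x(s)-h_x(z), \tag{2}$$
with equality when $\pi$ is greedy. Under Assumption 2, define
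$$u_s(y)=\max_\pi\mathbb E_s^\pi\sum_{t=1}^{\zeta_o}y(s_t,a_t).$$
This function is convex and $H$-Lipschitz, with $u_s(0)=0$. By (2),
$$h_x(s)=u_s(x-g(x)\mathbf 1). \tag{3}$$

Stationary policies are optimal in this shortest-path problem [2], [22], so $\mathbb E\zeta_o\le H$ holds for every policy sequence. Markov's inequality, applied $k$ times, gives
$$\mathbb P(\zeta_o>k\lceil2H\rceil)\le2^{-k} \tag{4}$$
from every state and under every policy sequence.

## III. Online Algorithm: Following a Forecast

We state FWL for an arbitrary forecast, since the analysis does not depend on how the forecast is formed.

**Algorithm 1.** For $t=1,\dots,T$:

1. Form a forecast $x_t$ of $r_t$ from the past rewards.
2. Solve (1) for $x=x_t$.
3. Play a greedy policy $\pi_t$, breaking ties in a fixed order.

FWL uses $x_1=0$ and $x_{t+1}=\theta x_t+(1-\theta)r_t$. We write $\mathrm{FWL}_0$ for the case $\theta=0$, in which $x_t=r_{t-1}$. It needs no knowledge of the horizon, the variation or the law of the rewards. In the analysis we always set $x_{T+1}=0$.

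## IV. Regret Analysis

We state the upper bounds first, then the lower bounds, and then prove the two main theorems.

### A. Regret Upper Bounds

The first result involves no probabilistic model of the rewards. Call a sequence *causal* if its $t$-th term is a Borel function of $x_1,\dots,x_t$ and of the competitor's policies $\sigma_1,\dots,\sigma_t$.

**Theorem 1.** *Let Assumption 2 hold and let $k\ge0$ be an integer. There are causal vectors $w_t$ with $\|w_t\|_1\le12H(k+2)$ such that, for all rewards, forecasts and policy sequences $\sigma$, Algorithm 1 satisfies*
$$J_T(\sigma)-J_T(\pi)\le\sum_{t=1}^T\langle\mu_t^\sigma-\mu_t^\pi,r_t-x_t\rangle+\sum_{t=1}^T\langle w_t,x_{t+1}-x_t\rangle+\mathcal E_k. \tag{5}$$
*Here $\mathcal E_k=0$ if $2^k\ge n$, and $\mathcal E_k=2^{1-k}H\sum_{t=1}^T\|x_{t+1}-x_t\|$ otherwise.*

Write $K_n=12H(\lceil\log_2n\rceil+2)$.

**Corollary 1.** *Let Assumption 2 hold.*

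*(a) In every environment with $M_T>0$, the regret of $\mathrm{FWL}_0$ satisfies*
$$R_T\le HM_T\Big(40+12\log_2\min\Big\{n,\frac{V_T}{M_T}\Big\}\Big).$$

*(b) If $x_t=\mathbb E_tr_t$ and $x_1,\dots,x_T$ is an $(\mathcal F_t)$-martingale, Algorithm 1 has $R_T\le K_n\mathbb E\|x_T\|$.*

*Proof.* For (a), substitute $x_t=r_{t-1}$ in (5) and write the last increment as $(r_T-r_{T-1})+(r_{T+1}-r_T)$. This gives
$$J_T(\sigma)-J_T(\pi)\le\sum_{t=1}^{T+1}\langle v_t,r_t-r_{t-1}\rangle+\mathcal E_k, \tag{6}$$
where $v_t=w_t+\mu_t^\sigma-\mu_t^\pi$ for $t\le T$ and $v_{T+1}=w_T$. Each $v_t$ is $\mathcal F_t$-measurable, so the sum has expectation at most $(12H(k+2)+2)M_T$. Take $k=\lceil\log_2\min\{n,V_T/M_T\}\rceil$. Then $\mathbb E\mathcal E_k\le2HM_T$, and (a) follows.

For (b), take $k=\lceil\log_2n\rceil$. Every term on the right of (5) has mean zero except $\langle w_T,-x_T\rangle$. □

Three comments help to read these bounds.

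1) **Control reduces to prediction.** In (6), the stake $v_t$ uses only past rewards and the policies the competitor has already selected. Although actions have lasting effects, the competitor can lead only if these stakes are correlated with the very next reward change.

2) **The hindsight benchmark is a special case.** If $\mathcal F_1$ reveals all rewards, then $M_T=V_T$ and $R_T\le40HV_T$. This recovers the bound of [1] for $\theta=0$, up to a universal constant.

3) **The benchmark and $M_T$ must use the same filtration.** Let states and actions be $\pm1$, and let the next state equal the action with probability $3/4$. Take $r_t(s,a)=X_t(s-a/2)$, where $X$ is a simple random walk and $X_{T+1}=0$. Then
$$J_T(\sigma)=X_1s_1+\tfrac12\sum_{t=1}^T(X_{t+1}-X_t)\,\mathbb E^\sigma a_t.$$
Hindsight earns $\Omega(T)$ in expectation, and every online algorithm earns $O(\sqrt T)$. Thus the mean variation in the natural filtration, which is $O(\sqrt T)$, cannot bound hindsight regret.

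The common state in Assumption 2 can be removed at a polynomial cost. The proof is in Appendix A.

**Theorem 2.** *Under Assumption 1 alone, $\mathrm{FWL}_0$ has $R_T\le32n^2H_*M_T$ in every environment.*

Next let the environment also choose the kernel $P_t$ used at step $t$. It is revealed with $r_t$ and is $\mathcal F_{t+1}$-measurable. The algorithm starts from a given model $(0,P_0)$ and plays greedily for $(r_{t-1},P_{t-1})$. For kernels and their differences, $\|\cdot\|$ denotes the largest $\ell_1$-norm of a row. Put
$$M_T^P=\sum_{t=1}^T\mathbb E\|\mathbb E_t[P_t-P_{t-1}]\|.$$

**Theorem 3.** *Suppose rewards lie in $[0,1]$, and almost surely each of $P_0,\dots,P_T$ satisfies Assumption 2 with the same state $o$ and hitting time at most $H$. Then*
$$R_T\le140\,n^3mH^3\,(1+M_T+M_T^P).$$

The proof is in Appendix B. In particular, under these assumptions martingale drift of the entire model has bounded cost.

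### B. Fundamental Lower Bounds

Corollary 1(a) cannot be improved by any online algorithm.

**Theorem 4.** *Let $H\ge2$ and $n\ge65H^2$ be integers, and let $0<M\le V$. There is an MDP with $n$ states and at most $n$ actions, satisfying Assumption 2 with this $H$, with the following property. For all sufficiently large $T$ and every online algorithm, some environment with its natural filtration has $M_T\le M$, $V_T\le V$ and, from $s_1=o$,*
$$R_T\ge\frac{HM}{5000}\Big(1+\log_2\min\Big\{n,\frac VM\Big\}\Big).$$

Among communicating MDPs, the unichain assumption is necessary. The proof is in Appendix C.

**Theorem 5.** *Fix a communicating MDP that is not unichain. There is $c>0$ such that, for all sufficiently large $T$, every online algorithm has $R_T\ge c\sqrt T$ for some martingale rewards in $[-1,1]$ with their natural filtration.*

### C. Proof of Theorem 1

The proof has four steps.

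1. Subtract the gain, so that the bias becomes a convex function of the reward.
2. Bound the algorithm's reward from below.
3. Bound the competitor's reward from above, by valuing each of its excursions from $o$ with a later forecast.
4. Add the bounds.

Let $X_1,\dots,X_T$ be causal vectors and let $X_{T+1}=0$. A *bet of size $K$ on $X$* is a sum
$$\sum_{t=1}^T\langle w_t,X_{t+1}-X_t\rangle$$
with $w$ causal and $\|w_t\|_1\le K$. Sizes add when bets are added.

**Lemma 1.** *(a) For fixed $j$, $\|X_j\|$ equals a bet of size $1$ on $X$.*

*(b) Let $f$ be convex and $K$-Lipschitz with $f(0)=0$, and let $\alpha_t\in[-1,1]$ be causal. Then $\sum_{t=1}^T\alpha_t[f(X_{t+1})-f(X_t)]$ is at most a bet of size $3K$ on $X$.*

*Proof.* (a) Choose a signed coordinate vector $w$, as a function of $X_j$, with $\langle w,X_j\rangle=\|X_j\|$. Then $\|X_j\|=-\sum_{t\ge j}\langle w,X_{t+1}-X_t\rangle$.

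(b) Let $\nabla f$ be a Borel choice of subgradient, so that $\|\nabla f\|_1\le K$. The sum equals
$$-f(X_1)-\sum_t(1-\alpha_t)[f(X_{t+1})-f(X_t)].$$
Apply the subgradient inequality at $0$ and at each $X_t$, and use $X_1=-\sum_t(X_{t+1}-X_t)$. The result is at most
$$\sum_t\big\langle\nabla f(0)-(1-\alpha_t)\nabla f(X_t),\,X_{t+1}-X_t\big\rangle .\qquad\square$$

**Step 1: Subtract the gain.** Let $y_t=x_t-g(x_t)\mathbf 1$ and $h_t=h_{x_t}$, with both zero for $t>T$. By (1) and (3),
$$h_t(s)=u_s(y_t),\qquad h_t(o)=0,\qquad y_t(s,a)\le h_t(s)-Ph_t(s,a). \tag{7}$$
The inequality is an equality for $a=\pi_t(s)$.

Write $Y(\sigma)=\sum_t\langle\mu_t^\sigma,y_t\rangle$. The gains cancel in a difference of rewards, so $J_T(\sigma)-J_T(\pi)$ equals the first sum in (5) plus $Y(\sigma)-Y(\pi)$. Moreover,
$$\langle w_t,y_{t+1}-y_t\rangle=\langle w_t,x_{t+1}-x_t\rangle-\langle w_t,\mathbf 1\rangle[g(x_{t+1})-g(x_t)].$$
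By Lemma 1(b) applied to $g$, a bet of size $K$ on $y$ is at most a bet of size $4K$ on $x$. Also $\|y_{t+1}-y_t\|\le2\|x_{t+1}-x_t\|$.

**Step 2: Bound the algorithm's reward.** Summing the equalities in (7) gives
$$Y(\pi)=h_1(s_1)+\sum_{t=1}^T\langle\nu_{t+1}^\pi,h_{t+1}-h_t\rangle .$$
Convexity of $u_s$ now yields
$$-Y(\pi)\le H\|y_1\|-\sum_{t=1}^T\Big\langle\sum_s\nu_{t+1}^\pi(s)\nabla u_s(y_t),\,y_{t+1}-y_t\Big\rangle .$$
The distribution $\nu_{t+1}^\pi$ depends only on $x_1,\dots,x_t$. By Lemma 1(a), the right side is a bet of size $2H$ on $y$.

**Step 3: Bound the competitor's reward.** In this step the sequences $x$ and $\sigma$ are fixed, and expectations concern only the competitor's trajectory. Let $L=k\lceil2H\rceil\le3kH$. Let $b(t)$ be the last time up to $t$ at which the state was $o$, with $b(t)=1$ if there was none. Define the clock
$$\phi(t)=\max\{t,\ b(t)+L\}.$$
At a visit to $o$, it jumps to $L$ steps ahead of real time and then waits for real time to catch up. It depends only on $s_1,\dots,s_t$, and $t\le\phi(t)\le t+L$.

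Replacing $y_t$ by $y_{\phi(t)}$ changes the reward by a bet:
$$Y(\sigma)-\mathbb E^\sigma\sum_{t=1}^Ty_{\phi(t)}(s_t,a_t)=-\sum_{j=1}^T\langle q_j,y_{j+1}-y_j\rangle, \tag{8}$$
where
$$q_j(s,a)=\sum_{t\le j}\mathbb P^\sigma(s_t=s,\ a_t=a,\ \phi(t)>j).$$
The vector $q_j$ depends only on $\sigma_1,\dots,\sigma_j$. Only times $t>j-L$ contribute to it, so the bet has size $L$.

Next apply (7) at the index $\phi(t)$ and sum. Since $h_{\phi(T+1)}=0$,
$$\mathbb E^\sigma\sum_{t=1}^Ty_{\phi(t)}(s_t,a_t)\le h_{L+1}(s_1)+\mathbb E^\sigma\sum_{t=1}^T(h_{\phi(t+1)}-h_{\phi(t)})(s_{t+1}). \tag{9}$$
The first term is at most $H\|y_{L+1}\|$, which is a bet of size $H$.

For the second term, let $O_t=\{t\ge b(t)+L\}$. There are three cases.

- If $s_{t+1}=o$, the summand is zero, because every bias vanishes at $o$.
- If $s_{t+1}\ne o$ and $O_t$ fails, the clock does not move and the summand is zero.
- If $s_{t+1}\ne o$ and $O_t$ holds, the clock moves from $t$ to $t+1$.

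The second term therefore equals
$$\sum_s\sum_{t=1}^T\alpha_t(s)[u_s(y_{t+1})-u_s(y_t)],\qquad\alpha_t(s)=\mathbb P^\sigma(O_t,\ s_{t+1}=s). \tag{10}$$
The coefficients $\alpha_t(s)$ are causal. The event $O_t$ requires $t>L$ and $s_{t-L+1},\dots,s_t\ne o$. Hence (4) gives $\sum_s\alpha_t(s)\le2^{-k}$.

If $2^k\ge n$, apply Lemma 1(b) to each $u_s$ with coefficients $n\alpha_t(s)$. This bounds (10) by a bet of size $3H$ on $y$. Otherwise, Lipschitz continuity bounds (10) by $2^{-k}H\sum_t\|y_{t+1}-y_t\|\le\mathcal E_k$.

**Step 4: Add the bounds.** Step 2 and (8)–(10) show that $Y(\sigma)-Y(\pi)$ is at most $\mathcal E_k$ plus a bet on $y$ of size
$$2H+L+H+3H\le3H(k+2).$$
By Step 1, this bet is at most a bet of size $12H(k+2)$ on $x$. This proves (5). □

### D. Proof of Theorem 4

The construction places large prizes at the ends of long corridors. Each prize has a random sign, so creating it costs no mean variation. A small toll near the entrance cancels its value for anyone who enters after seeing it.

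**The MDP.** Put
$$N=\min\{n,V/M\},\quad k=\max\{2,\lfloor\tfrac18\log_2N\rfloor\},\quad L=kH,\quad B=4^k,\quad\gamma=1-\tfrac1H.$$
Then $\gamma^{-H}\le4$ and $\gamma^{-L}\le B$.

Besides $o$, there are $2B$ corridors $(j,e)\in[B]\times\{-1,1\}$, each with positions $1,\dots,L$. The actions are also the pairs $(j,e)$. At each step the state resets to $o$ with probability $1/H$. Otherwise:

- from $o$, it enters position $1$ of the corridor named by the action;
- within a corridor, it advances one position, staying at position $L$ once there.

Thus $\tau_o(\pi)=H$ for every $\pi$. The construction uses $1+2kH4^k$ states. This is at most $65H\le n$ if $k=2$, and at most $H16^k\le H\sqrt n\le n$ if $k>2$. Any remaining states are unreachable and lead directly to $o$.

**The rewards.** Fix $e_1,\dots,e_B\in\{-1,1\}$ and call the corridors $(j,e_j)$ *marked*. Let $\xi_1,\dots,\xi_B$ be independent fair signs, and let $T_0=(B+2)L\le T$. During the times $jL\le t\le T_0$, the $j$-th marked corridor has

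- a toll, namely reward $-\gamma^{-p}$ at each position $p\le H$;
- a prize, namely reward $e\,\xi_j\gamma^{-L}$ at position $L$ for actions with second coordinate $e$.

All other rewards are zero. At time $jL$, the change has norm at most $B$ and its conditional mean has norm at most $4$. The final change to zero has norm at most $B$. Hence
$$M_T\le5B,\qquad V_T\le2B^2. \tag{11}$$

**The regret.** Call a time $b$ *good for $j$* if $(j-1)L<b<jL-H$. There are $B(L-H-1)\ge BL/4$ good times.

At $o$, the competitor selects the $j$-th marked corridor if the time is good for $j$, and otherwise copies the algorithm. Within a corridor, it takes the positive prize as soon as the sign is known. Resets do not depend on actions, so rewards can be compared one excursion at a time. On excursions that start at times that are not good, the competitor earns at least as much as the algorithm in expectation.

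An excursion starting at $b$ is still running at time $t$ with probability $\gamma^{t-b}$. If $b$ is good for $j$, the competitor passes the toll positions before time $jL$ and reaches the prize after that time. Its expected reward is
$$\sum_{t=b+L}^{T_0}\gamma^{t-b-L}\ge H(1-\gamma^{2H})\ge\tfrac56H .$$

Now consider the algorithm at the same time $b$, and average over independent uniform $e_1,\dots,e_B$. An unmarked corridor yields zero. A marked corridor with index below $j$ yields at most zero, because its expected toll is $H$ and its expected prize is at most $H$. The observations before time $b$ are independent of $e_j,\dots,e_B$. So a corridor with index at least $j$ is marked with probability $1/2$, and yields at most $H/2$ on average.

The probability that $s_b=o$ is the same for both controllers and is at least $1/H$. Each good time therefore contributes at least $1/3$ to the averaged regret. Some fixed choice of $e_1,\dots,e_B$ gives $R_T\ge BL/12$.

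**Scaling.** The argument applies equally when all rewards are multiplied by $M/(32B)$. Since $B\le16V/M$, (11) then gives $M_T\le M$ and $V_T\le V$. The regret is at least $kHM/384$. Finally, $k\ge(1+\log_2N)/13$. □

## V. Examples

We evaluate the bounds in four scenarios, under Assumption 2 and with the natural filtration.

**Scenario 1: Random walk.** Let the reward entries have i.i.d. uniform increments, as in the drifting experiment of [1]. Subtracting their common mean changes neither the algorithm nor the regret. The centered rewards form a martingale with $M_T=O(\sqrt{T\log(nm)})$ and $V_T=\Theta(T)$. For a fixed MDP, $\mathrm{FWL}_0$ is thus within $O(\sqrt T)$ of the best nonanticipative controller.

**Scenario 2: Slow mean reversion.** Let $r_t=(1-\epsilon)r_{t-1}+\sqrt\epsilon\,\xi_t$, where $0<\epsilon\le1$ and the noise entries are independent standard normals. Then $M_T=O((1+\epsilon T)\sqrt{\log(nm)})$, whereas $V_T=\Omega(\sqrt\epsilon\,T)$. For a fixed MDP, the long-run loss per step is $O(\epsilon)$. Total variation gives only order $\sqrt\epsilon$.

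**Scenario 3: Bayesian learning.** Let reward functions in $[0,1]^{S\times A}$ be i.i.d. from an unknown distribution, which is drawn from a known prior. The predictive mean $x_t=\mathbb E_tr_t$ is a martingale. By Corollary 1(b), acting greedily on it is within $K_n$ of the Bayes-optimal controller, for every prior and every horizon.

**Scenario 4: Noise with permanent shocks.** Suppose the FWL average with parameter $\theta$ is the conditional mean of the next reward, as in Muth's model of exponential smoothing [23]. That average is then a martingale, so FWL with this $\theta$ has regret at most $K_n\mathbb E\|x_T\|$. This justifies a positive $\theta$, a choice that the worst-case corollary of [1] never favors.

## VI. Conclusion

For online MDPs with a commonly reachable state, we determined the minimax regret against an informed controller in terms of mean and total variation, for $n\ge65H^2$ and long horizons. Following the last observed reward attains it. Among communicating MDPs, a horizon-free mean-variation bound exists exactly for the unichain ones.

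We do not know the optimal factors in Theorems 2 and 3. Bandit feedback, and environments that react to the trajectory, are not covered.

## Appendix

### A. Proof of Theorem 2

Let $K=5H_*$. Without a common state $o$, we use different reference states for different rewards and then join the resulting representations.

**Lemma 2.** *If deterministic policies $\pi,\pi'$ differ in only one state, some state $w$ satisfies $\tau_w(\pi)\le K$ and $\tau_w(\pi')\le K$.*

*Proof.* Let them differ at $v$. Choose $z,z'$ with $\tau_z(\pi)\le H_*$ and $\tau_{z'}(\pi')\le H_*$. Start at $z$ and stop on the first visit to $\{v,z'\}$, possibly at time zero. This path has the same law under both policies, so its mean length is at most $H_*$. It ends at some $w\in\{v,z'\}$ with probability at least $1/2$.

Under $\pi$, repeatedly travel to $z$ and then to $\{v,z'\}$. Each trial has conditional mean length at most $2H_*$ and ends at $w$ with conditional probability at least $1/2$. So $\pi$ reaches $w$ from any state in mean time at most $4H_*$.

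The same bound holds under $\pi'$. If $w=z'$, this follows from the choice of $z'$. If $w=v$, the two policies agree until $w$ is reached. Allowing one more step for a return to $w$ gives $1+4H_*\le K$. □

**Lemma 3.** *For each $s$, the map $x\mapsto h_x(s)$ is a difference of two convex $nK$-Lipschitz functions that vanish at $0$.*

*Proof.* Let $\Pi_z=\{\pi:\tau_z(\pi)\le K\}$ and $Z=\{z:\Pi_z\ne\emptyset\}$. For $z\in Z$, define
$$F_{s,z}(x)=\max_{\pi\in\Pi_z}\Big[\mathbb E_s^\pi\sum_{t=1}^{\zeta_z}x(s_t,a_t)+(K-\mathbb E_s^\pi\zeta_z)\,g(x)\Big].$$
This function is convex and $K$-Lipschitz, and it vanishes at $0$. By (2),
$$F_{s,z}(x)=h_x(s)-h_x(z)+Kg(x)$$
whenever $\Pi_z$ contains a greedy policy for $x$.

Set $\Psi=\sum_{z\in Z}F_{o,z}$ and $f(x)=\Psi(x)+h_x(s)$. It suffices to show that $f$ is convex and $nK$-Lipschitz. Whenever $\Pi_z$ contains a greedy policy for $x$,
$$f(x)=F_{s,z}(x)+\sum_{z'\in Z\setminus\{z\}}F_{o,z'}(x), \tag{12}$$
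and the right side has both properties.

The rewards for which a given $\pi$ is greedy form a closed polyhedral cone. On this cone, $g$ and $h$ are linear functions of the coordinates $x(i,\pi(i))$. Finitely many such cones cover the space, so $h$ and $f$ are continuous.

Suppose $x$ has at most two greedy policies. If it has two, they differ in one state, since greedy actions can be chosen separately at each state. By continuity, every greedy policy of a nearby reward is among them. Lemma 2, or the definition of $H_*$ if there is only one, then shows that (12) holds with a single $z$ in a neighborhood of $x$.

If $x$ has more than two greedy policies, fix one of them, $\pi$. At least two pairs $(i,a)$ with $a\ne\pi(i)$ attain the maximum in (1). Each determines its own coordinate $x(i,a)$ as a linear function of the coordinates used by $\pi$. These rewards therefore lie in finitely many subspaces of codimension two.

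For a dense set of endpoint pairs, the segment between them avoids those subspaces. On such a segment $f$ is locally convex and locally $nK$-Lipschitz, hence convex and $nK$-Lipschitz. Continuity extends both properties to every segment. □

To prove the theorem, let $x_t=r_{t-1}$ for $t\le T$ and $h_t=h_{x_t}$. Summing (1) for $\sigma$, and with equality for $\pi$, gives
$$\sum_t\langle\mu_t^\sigma-\mu_t^\pi,x_t\rangle\le\sum_s\sum_t(\nu_{t+1}^\sigma-\nu_{t+1}^\pi)(s)\,[h_{t+1}(s)-h_t(s)].$$
The coefficients are causal and lie in $[-1,1]$. By Lemmas 1 and 3, the right side is at most a bet of size $6n^2K=30n^2H_*$ on $x$. As in Corollary 1, $R_T\le(30n^2H_*+2)M_T$. □

### B. Proof of Theorem 3

For a change $\Delta=(\Delta r,\Delta P)$ of the model, put $|\Delta|=\|\Delta r\|+H\|\Delta P\|$. Let $\Delta_t=(r_t-r_{t-1},P_t-P_{t-1})$, and define
$$M'=\sum_{t=1}^T\mathbb E|\mathbb E_t\Delta_t|,\qquad Q=\sum_{t=1}^T\mathbb E|\Delta_t|^2,\qquad W=1+M'+Q.$$

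**One-sided expansions.** Consider two admissible models $(r,P)$ and $(r',P')$ that differ by $\Delta$. Let their gains and biases be $(g,h)$ and $(g',h')$. By (3), $\|h\|,\|h'\|\le H$. Let $\pi$ be greedy for the first model, and put
$$d(s)=(\Delta r+\Delta P\,h)(s,\pi(s)).$$
Then $d$ is linear in $\Delta$ and $\|d\|\le|\Delta|$. The Bellman equations give
$$(I-P'_\pi)(h'-h)\ge d-(g'-g)\mathbf 1. \tag{13}$$

Let $\nu,\nu'$ be the stationary distributions of $P_\pi,P'_\pi$. Let $G=(I-\tilde P_\pi)^{-1}$, where $\tilde P_\pi$ is $P_\pi$ with column $o$ set to zero, and define $G'$ likewise. Both matrices are nonnegative with row sums at most $H$. Since $(h'-h)(o)=0$, (13) implies
$$g'-g\ge\langle\nu',d\rangle,\qquad h'-h\ge G'[d-(g'-g)\mathbf 1].$$
Exchanging the two models shows that $|g'-g|\le|\Delta|$ and $\|h'-h\|\le2H|\Delta|$.

The identity $G'-G=G'(\tilde P'_\pi-\tilde P_\pi)G$ bounds the absolute row sums of $G'-G$ by $H|\Delta|$. The vector $f=G[d-\langle\nu,d\rangle\mathbf 1]$ has $\|f\|\le2H|\Delta|$, and $f(o)=0$ by the renewal-reward formula. It therefore solves $(I-P_\pi)f=d-\langle\nu,d\rangle\mathbf 1$, so
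$$|\langle\nu'-\nu,d\rangle|=|\langle\nu',(P'_\pi-P_\pi)f\rangle|\le2|\Delta|^2.$$
Consequently,
$$g'-g\ge\langle\nu,d\rangle-2|\Delta|^2,\qquad h'-h\ge G[d-(g'-g)\mathbf 1]-2H|\Delta|^2\mathbf 1. \tag{14}$$

**Mean variation of the bias.** Suppose an adapted scalar process $X$ stays in an interval of length $c$, and $\mathbb E_t[X_{t+1}-X_t]\ge-e_t$ with $e_t\ge0$. The inequality $|a|\le a+2e$ for $a\ge-e$ gives
$$\sum_t\mathbb E|\mathbb E_t[X_{t+1}-X_t]|\le c+2\sum_t\mathbb Ee_t .$$

Let $(g_t,h_t)$ be the gain and bias of $(r_{t-1},P_{t-1})$, for $t\le T+1$. Apply the last bound with (14), first to $g_t$ and then to each $h_t(s)$:
$$\sum_t\mathbb E|\mathbb E_t[g_{t+1}-g_t]|\le1+2M'+4Q\le4W,$$
$$\sum_t\mathbb E\|\mathbb E_t[h_{t+1}-h_t]\|\le n\,[2H+2H(M'+4W+2Q)]\le12nHW. \tag{15}$$

**Regret.** At every state-action pair,
$$r_t+P_th_{t+1}-h_t-g_t\le(\Delta r_t+\Delta P_th_t)+P_{t-1}(h_{t+1}-h_t)+\Delta P_t(h_{t+1}-h_t),$$
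with equality for the algorithm's actions. Integrate against $\mu_t^\sigma$, which is $\mathcal F_t$-measurable, and sum over $t$. The left side becomes
$$J_T(\sigma)+\langle\nu_{T+1}^\sigma,h_{T+1}\rangle-h_1(s_1)-\sum_tg_t.$$
By (15), the expectation of the right side has absolute value at most $M'+12nHW+2Q$. Comparing $\sigma$ with the algorithm gives
$$R_T\le2(M'+12nHW+2Q+H)\le28nHW.$$

**Removing $Q$.** Let $X_t$ be one entry of $r_t$ or one row of $P_t$. Sum the identity
$$\|X_t-X_{t-1}\|_2^2=\|X_t\|_2^2-\|X_{t-1}\|_2^2-2\langle X_{t-1},X_t-X_{t-1}\rangle$$
and take expectations. The result is at most $1+2M_T$ for an entry and $1+2M_T^P$ for a row. Hence
$$Q\le2nm(1+2M_T)+2H^2n^2m(1+2M_T^P).$$
Together with $M'\le M_T+HM_T^P$, this gives $W\le5H^2n^2m(1+M_T+M_T^P)$. □

### C. Proof of Theorem 5

Some deterministic policy $\bar\pi$ has two disjoint closed classes $C_+$ and $C_-$. Since the MDP is communicating, there is a constant $D$ such that either class can be reached from any state in expected time at most $D$.

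Give reward $\pm X_t$ to the pairs $(s,\bar\pi(s))$ with $s\in C_\pm$, and reward $-1$ to all other pairs. Put
$$\ell=\lfloor\sqrt T\rfloor,\qquad\epsilon=\frac1{4\ell},\qquad N=\lceil48(2D+1)^2\rceil,\qquad B=\lfloor\ell/N\rfloor .$$
Divide the first $BN\ell$ steps into $B$ groups, each with $N$ phases of length $\ell$.

Fix signs $e_1,\dots,e_{BN}$. In phase $j$, let $X_t=e_j\epsilon$, with one exception. When the sign is due to change, $X$ instead jumps to $e_{j-1}$ with probability $2\epsilon/(1+\epsilon)$ and is then frozen. After the last phase it is frozen in any case. For fixed signs, $X$ is a martingale in $[-1,1]$. The probability of a jump is at most $2\epsilon\ell=1/2$.

We average over independent uniform signs and first count rewards before the freeze.

**The algorithm.** Let $\chi_j=\pm1$ if it starts phase $j$ in $C_\pm$, and let $\chi_j=0$ otherwise. Its reward in an unfrozen phase is at most $\chi_je_j/4$. Indeed, equality holds if it follows $\bar\pi$ within one class throughout, and otherwise it earns at most $1/4-1$.

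Both $\chi_j$ and the event of no jump before phase $j$ are independent of $e_j$. The sum of $\chi_je_j/4$ over phases with no earlier jump therefore has mean zero. Removing the phase of the jump changes this sum by at most $1/4$. So the algorithm earns at most $1/4$ in expectation before the freeze.

**The competitor.** It knows the signs. In each group it travels to the class of the majority sign and then follows $\bar\pi$. Suppose no jump precedes the group. Evaluated on the sequence without jumps, this plan has conditional expected reward at least
$$\tfrac14\,\mathbb E\Big|\sum_{j=1}^Ne_j\Big|-2D\ge\tfrac14\sqrt{N/3}-2D\ge1,$$
by Khintchine's inequality. Each group is reached without a jump with probability at least $1/2$. Cutting one group short removes at most $N/4$. The competitor thus earns at least $B/2-N/4$ in expectation before the freeze.

After the freeze, no controller earns more than $|X_t|$ per step. The competitor observes the frozen value and travels to the better class, falling short of that rate by at most $2(D+1)$ in expected total. The averaged regret is therefore at least
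$$\frac B2-\frac{N+1}4-2(D+1)=\Omega(\sqrt T).$$
Some fixed sign sequence attains this bound. □
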